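\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A universal importance sampling control with bounded weights\\ for small noise diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

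\begin{document}
\maketitle

\begin{abstract}
Importance sampling for a diffusion with small noise $\eta$ is known to be fragile: a persistent error of size $\varepsilon$ in the control causes a relative error that is exponential in $\varepsilon^2/\eta$. In this article, we show that a control with memory removes this fragility. The control is explicit and is computed forward in time from local derivatives of the coefficients, without solving a Hamilton--Jacobi equation or an optimization problem. We prove an almost sure bound on its importance weights. When only regularity bounds on the terminal cost are known, the squared relative error in dimension $d$ is $O(\eta^{-d/2})$, and no algorithm can beat the resulting sample size by more than a logarithmic factor. When the initial momentum of the most likely path is known up to $\varepsilon$, it is $O((1+\varepsilon^2/\eta)^{d/2})$ for almost every starting point, which is again sharp. These bounds hold for additive, possibly degenerate noise and for elliptic noise, and up to a subpolynomial factor in general. The value function need not be smooth. We also obtain a vanishing relative error from a single instanton, and one control that is asymptotically efficient for all hitting events at once.
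\end{abstract}

\section{Introduction}

Rare events of stochastic dynamical systems, such as conformational changes of molecules or extreme states of the climate, are usually studied by simulation. If the noise has a small variance $\eta$, plain Monte Carlo needs a number of trajectories that is exponential in $1/\eta$. Importance sampling tries to avoid this cost by adding a control to the drift and correcting for it with a likelihood ratio. The zero-variance control $u^*$ is determined by a Hamilton--Jacobi--Bellman equation, so in practice one works with an approximation $u$.

Hartmann and Richter \cite{HR} quantified the price of this approximation. In the scaling used below, their Corollary 3.6 says that the relative error $r(u)$ on a time horizon $T$ satisfies
\begin{equation}\label{eq:HR}
1+r^2(u)\ge e^{\varepsilon^2T/\eta}\qquad\text{if }|u^*-u|\ge\varepsilon\text{ everywhere}.
\end{equation}
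They also showed that the error $u^*-u$ is charged along the dynamics controlled by $2u^*-u$, which may visit places that the sampler hardly ever sees. It is therefore not enough to be accurate near the most likely path. Their article ends by asking for importance sampling schemes that are stable.

We construct such a scheme, as far as the dependence on $\varepsilon$ and $\eta$ is concerned. For the dynamics $\dd X_t=b(X_t)\,\dd t+\sqrt\eta\,\dd W_t$ in $\R^d$ with a terminal cost, the control is $u_t=P_t$, where
\begin{equation}\label{eq:intro}
\dd P_t=-\nabla b(X_t)^\top P_t\,\dd t+\sqrt\eta\,\Gamma_t\,\dd W_t
\end{equation}
and the matrix $\Gamma_t$ solves a Riccati equation along the trajectory. Thus we integrate the adjoint equation forward in time and feed the driving noise into it. Our main result, Theorem \ref{thm:main}, states that on every path the resulting weight obeys the large deviation bound given by every Lipschitz subsolution of the Hamilton--Jacobi equation, up to an explicit prefactor. The control does not know any of these subsolutions. This has four consequences.
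\begin{enumerate}
\item Starting from $P_0=0$ gives $r^2=O(\eta^{-d/2})$, simultaneously for all terminal costs in a regularity class.
\item If $P_0$ is within $\varepsilon$ of the optimal initial momentum, then $r^2=O((1+\varepsilon^2/\eta)^{d/2})$ for almost every starting point. The exponential in \eqref{eq:HR} becomes a polynomial, and $d$ numbers are enough for a bounded relative error.
\item A mixture with the affine feedback around one most likely path (instanton) has $r^2=O(\eta)$, provided that the value function is smooth near that path.
\item One and the same control is logarithmically efficient for all hitting events that obey their large deviation asymptotics. For elliptic noise and regular target sets its relative error is polynomial in $1/\eta$.
\end{enumerate}
The first two rates are optimal. We do not remove the exponential dependence on $d$ and $T$, and our lower bounds show that the dependence on $d$ cannot be removed in this generality.

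\subsection{Literature overview}

Glasserman and Wang \cite{GW} showed that a change of measure built from the most likely path can perform very badly. The standard remedy is the subsolution method of Dupuis and Wang \cite{DW04,DW07}; see \cite{DSW} for diffusions. It gives logarithmic efficiency once a sufficiently regular global subsolution with the correct initial value has been found, and this has to be done anew for each problem. Controls can also be computed numerically, for instance with neural networks \cite{NR} or from sum-of-squares certificates \cite{SOS}.

The closest general result is due to Vanden-Eijnden and Weare \cite{VW}, see also \cite{Sp}. They use the feedback of the noiseless control problem and obtain a vanishing relative error under regularity assumptions. Evaluating this feedback requires a global minimization over paths at every time step of every trajectory. The difficulties caused by its discontinuities are discussed in \cite{BH}. Cheaper schemes expand around a single instanton \cite{FG,LLM}. Ferr\'e \cite{Fe} proves their efficiency under additional geometric conditions, and the recent analyses \cite{LRSS,WKT} control extreme weights by localization. Without such restrictions these schemes can have an exponentially large relative error, as Section \ref{sec:ex1} recalls.

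Mixtures of exponential tilts go back at least to \cite{SB}. For random walks and related models they yield efficient proposals that need little or no information on the event \cite{BNW,CL}. For Brownian motion our control is essentially such a mixture. For nonlinear dynamics, we are not aware of an earlier control that is computed from local information and has a polynomially bounded relative error.

Several of our ingredients are classical. The equations for $(P,\Gamma)$ have the form of an extended Kalman--Bucy filter, and we read them in the minimum energy sense of Mortensen \cite{Mo}. Replacing a boundary value problem by an average over initial momenta is the idea of the initial value representation in semiclassical dynamics \cite{Mi}. The comparison with paraboloids comes from the theory of viscosity solutions \cite{CS}, and defensive mixtures are due to \cite{He,OZ}. The exponent $d/2$ also appears in the optimal vanishing viscosity rate \cite{CD,CG}, see Remark \ref{rem:further}.

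\subsection{Outline of the paper}

Section \ref{sec:control} defines the control and proves the pathwise bound. Section \ref{sec:error} derives upper and lower bounds on the relative error, and treats hitting probabilities and time discretization. Two examples follow in Section \ref{sec:examples}, and Section \ref{sec:conclusion} discusses what remains open. The longer supporting proofs are collected in the appendix.

\section{Importance sampling with bounded weights}\label{sec:control}

Let us consider the stochastic differential equation (SDE)
\begin{equation}\label{eq:SDE}
\dd X_t=b(X_t,t)\,\dd t+\sqrt\eta\,\sigma(X_t,t)\,\dd W_t,\qquad X_0=x_0\in\R^d,
\end{equation}
on $[0,T]$, where $W$ is a Brownian motion of any finite dimension, and denote its path measure by $\P$. The quantity of interest and the optimal proposal $\Q$ are
\[
\Z=\E\big[e^{-\W(X)/\eta}\big],\qquad \W(X)=\int_0^Tf(X_t,t)\,\dd t+g(X_T),\qquad \frac{\dd\Q}{\dd\P}=\frac{e^{-\W/\eta}}{\Z}.
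\]
We write $a=\sigma\sigma^\top$, use the operator norm for matrices, and let $\partial_\xi$ be the derivative in $x$ in the direction $\xi$. The following assumption is in force throughout Sections \ref{sec:control} and \ref{sec:error}.

\begin{assumption}\label{ass}
The functions $b,\sigma,f$ and their first two derivatives in $x$ are continuous on $\R^d\times[0,T]$. There is $L\ge1$ such that $|\sigma|\le L$ and $|\partial_\xi F|,|\partial_\xi^2F|\le L$ for $F\in\{b,\sigma,f\}$ and all unit vectors $\xi$.
\end{assumption}

The matrix $a$ may be singular. We call the noise \emph{additive} if $\sigma$ does not depend on $x$, and \emph{elliptic} if $a\ge a_0I$ for some $a_0>0$.

Importance sampling draws from the path measure $\P^u$ of the controlled SDE
\begin{equation}\label{eq:cSDE}
\dd X_t=\big(b(X_t,t)+\sigma(X_t,t)u_t\big)\,\dd t+\sqrt\eta\,\sigma(X_t,t)\,\dd W_t,\qquad X_0=x_0,
\end{equation}
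and averages the weight
\begin{equation}\label{eq:weight}
w=e^{-(S_T+g(X_T))/\eta},\qquad S_t=\int_0^t\Big(\tfrac12|u_s|^2+f(X_s,s)\Big)\dd s+\sqrt\eta\int_0^tu_s\cdot\dd W_s.
\end{equation}
For the controls that we sample with, Girsanov's theorem gives $w=\Z\,\dd\Q/\dd\P^u$. The relative error $r(u)=\sqrt{\operatorname{Var}(w)}/\Z$ then satisfies
\begin{equation}\label{eq:rsup}
1+r^2(u)=\E_\Q\Big[\frac{\dd\Q}{\dd\P^u}\Big]\le\frac{\|w\|_\infty}{\Z}.
\end{equation}

\subsection{A control with memory}

The control has three parameters: an initial momentum $p\in\R^d$, an initial gain $\gamma\ge1$ that expresses how little we trust $p$, and a bound $R\ge1$ on the relevant momenta. With all coefficients evaluated at $(X_t,t)$, we set $u_t=\sigma^\top P_t$ and
\begin{subequations}\label{eq:control}
\begin{align}
\dd P_t&=(\nabla f-B_t^\top P_t)\,\dd t+\sqrt\eta\,\Gamma_t\sigma\,\dd W_t,&P_0&=p,\label{eq:P}\\
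\dot\Gamma_t&=\kappa_tI-B_t^\top\Gamma_t-\Gamma_tB_t-(1-\theta_t)\Gamma_ta\Gamma_t,&\Gamma_0&=\gamma I.\label{eq:Gamma}
\end{align}
\end{subequations}
Here $W$ is the Brownian motion from \eqref{eq:cSDE}. The matrix $B_t$ is given by $B_t\xi=\partial_\xi b+(\partial_\xi\sigma)\bar u_t$, where $\bar u_t$ is the projection of $u_t$ onto the ball $\{|v|\le LR\}$. Writing $\lambda_t=\tr(\Gamma_ta)$, we choose
\begin{equation}\label{eq:kappa}
\theta_t=0,\quad\kappa_t=5L^2R\quad\text{for additive noise},\qquad
\theta_t=\frac1{\sqrt{4+\lambda_t}},\quad\kappa_t=\frac{4L^2R^2}{\theta_t}\quad\text{otherwise}.
\end{equation}
The terminal cost $g$ does not enter these equations.

\begin{remark}[Interpretation]
Equation \eqref{eq:P} can be written as
\begin{equation}\label{eq:filter}
\dd P_t=(\nabla f-B_t^\top P_t)\,\dd t+\Gamma_t\big(\dd X_t-(b+aP_t)\,\dd t\big).
\end{equation}
Along any given path, $P_t$ is pulled towards the momentum that would explain this path. In particular, an initial error does not persist along the paths that carry $\Q$, which is why \eqref{eq:HR} does not apply. During sampling the same term amplifies the noise, so that the trajectories fan out.
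\end{remark}

\begin{lemma}[Well-posedness and accumulated gain]\label{lem:gain}
The system \eqref{eq:cSDE}, \eqref{eq:control} has a unique solution on $[0,T]$, and $u$ is a nonanticipating functional of $X$. The measures $\P^u$ and $\P$ are equivalent, with the Girsanov density. Moreover, $\Gamma_t\ge I$ and $\exp\big(\frac12\int_0^T\lambda_t\,\dd t\big)\le\Lambda(\gamma)$, where we may take
\begin{equation}\label{eq:Lambda}
\Lambda(\gamma)=\gamma^{d/2}\cdot\begin{cases}
e^{5dL^2RT}&\text{for additive noise},\\
C(d,L,R,T,a_0)&\text{for elliptic noise},\\
\exp\big(M^2T+M\sqrt{dT\log\gamma}\big),\quad M=9dL^2R^2,&\text{in all cases}.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
See Appendix \ref{app:2}.
\end{proof}

\subsection{A pathwise bound on the weights}

For $v\in L^2$, we say that $\phi$ is \emph{driven by} $v$ if $\dot\phi_t=b(\phi_t,t)+\sigma(\phi_t,t)v_t$. A continuous function $U\colon\R^d\times[0,T]\to\R$ is an \emph{$R$-subsolution} if it is $R$-Lipschitz in $x$ and
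\begin{equation}\label{eq:sub}
U(\phi_s,s)\le U(\phi_t,t)+\int_s^t\Big(\tfrac12|v_{s'}|^2+f(\phi_{s'},s')\Big)\dd s'
\end{equation}
for all $s\le t$ and all such pairs $(\phi,v)$. For differentiable $U$, inequality \eqref{eq:sub} is the usual condition $\partial_tU-H(x,-\nabla U,t)\ge0$ with the Hamiltonian
\[
H(x,q,t)=q\cdot b(x,t)+\tfrac12|\sigma(x,t)^\top q|^2-f(x,t).
\]

\begin{theorem}[Pathwise bound]\label{thm:main}
Under the control \eqref{eq:control}, almost surely, for all $R$-subsolutions $U$ and all $t\in[0,T]$,
\begin{equation}\label{eq:main}
e^{-(S_t+U(X_t,t))/\eta}\le\Lambda(\gamma)\exp\Big(-\frac1\eta\min_{\xi\in\R^d}\Big\{U(x_0+\xi,0)+p\cdot\xi+\frac\gamma2|\xi|^2\Big\}\Big).
\end{equation}
\end{theorem}

The proof attaches a paraboloid to the trajectory. The noise in \eqref{eq:P} is chosen such that this paraboloid has no martingale part, and \eqref{eq:Gamma} makes it a supersolution of the forward Hamilton--Jacobi equation. For the second step we need the following inequality, in which we suppress the time argument.

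\begin{lemma}[Linearization of the Hamiltonian]\label{lem:H}
For all $\xi\in\R^d$ and $|q|\le R$,
\[
H(X+\xi,q)\ge H(X,q)+\xi\cdot\big(B^\top q-\nabla f(X)\big)-\frac\kappa2|\xi|^2-\frac\theta2\big|\sigma(X)^\top(q-P)\big|^2.
\]
\end{lemma}

\begin{proof}
By Taylor's formula,
\[
q\cdot b(X+\xi)-f(X+\xi)\ge q\cdot b(X)-f(X)+q\cdot\partial_\xi b(X)-\xi\cdot\nabla f(X)-\tfrac12(LR+L)|\xi|^2,
\]
which settles the additive case. Otherwise, let $y=\sigma(X)^\top q$ and $e=(\sigma(X+\xi)-\sigma(X))^\top q$, so that $|y|\le LR$ and $|e|\le LR|\xi|$. Then
\[
\tfrac12|y+e|^2\ge\tfrac12|y|^2+\bar u\cdot e+(y-\bar u)\cdot e\ge\tfrac12|y|^2+\bar u\cdot e-\frac\theta2|y-\bar u|^2-\frac{L^2R^2}{2\theta}|\xi|^2.
\]
Since $y$ lies in the ball onto which $u$ is projected, $|y-\bar u|\le|y-u|=|\sigma(X)^\top(q-P)|$. Taylor's formula also gives $\bar u\cdot e\ge q\cdot(\partial_\xi\sigma(X))\bar u-\frac12L^2R^2|\xi|^2$. The claim follows because $\kappa\ge LR+L+L^2R^2+L^2R^2/\theta$.
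\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define
\[
\Pi(z,t)=S_t+\frac\eta2\int_0^t\lambda_s\,\dd s+P_t\cdot(z-X_t)+\frac12(z-X_t)\cdot\Gamma_t(z-X_t).
\]
Fix $z$ and write $\xi=z-X_t$. From \eqref{eq:weight} and It\^o's formula we get
\begin{align*}
\dd S&=P\cdot\dd X-H(X,P)\,\dd t,\\
\dd(P\cdot\xi)&=\xi\cdot\dd P-P\cdot\dd X-\eta\lambda\,\dd t,\\
\dd\big(\tfrac12\xi\cdot\Gamma\xi\big)&=-\xi\cdot\Gamma\,\dd X+\tfrac\eta2\lambda\,\dd t+\tfrac12\xi\cdot\dot\Gamma\xi\,\dd t.
\end{align*}
Hence $\dd\Pi=-H(X,P)\,\dd t+\xi\cdot(\dd P-\Gamma\,\dd X)+\frac12\xi\cdot\dot\Gamma\xi\,\dd t$, and by \eqref{eq:filter} no stochastic integral is left. As $\Pi$ is a polynomial in $z$, this holds almost surely for all $z$ at once, and $\Pi$ is continuously differentiable in $(z,t)$. From here on the argument is deterministic.

Put $\zeta=\Gamma\xi$ and $q=\nabla\Pi(z,t)=P+\zeta$. Since $H(X,q)=H(X,P)+\zeta\cdot(b+aP)+\frac12|\sigma^\top\zeta|^2$, equations \eqref{eq:filter} and \eqref{eq:Gamma} yield
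\begin{align*}
\partial_t\Pi&=-H(X,P)+\xi\cdot(\nabla f-B^\top P)-\zeta\cdot(b+aP)+\frac\kappa2|\xi|^2-\xi\cdot B^\top\zeta-\frac{1-\theta}2|\sigma^\top\zeta|^2\\
&=-H(X,q)-\xi\cdot(B^\top q-\nabla f)+\frac\kappa2|\xi|^2+\frac\theta2|\sigma^\top\zeta|^2.
\end{align*}
Lemma \ref{lem:H} therefore shows that
\begin{equation}\label{eq:super}
\partial_t\Pi(z,t)+H(z,\nabla\Pi(z,t),t)\ge0\qquad\text{whenever }|\nabla\Pi(z,t)|\le R.
\end{equation}

Now let $m(t)=\min_z\{U(z,t)+\Pi(z,t)\}$. The minimum exists because $\Gamma_t\ge I$ and $U$ is Lipschitz, and every minimizer satisfies $|\nabla\Pi(z,t)|\le R$. In particular, the minimizers stay in a compact set, so $m$ is continuous. Take $t>0$ and a minimizer $z$. Let $q=\nabla\Pi(z,t)$, and let $\phi$ be driven by the constant control $v=\sigma(z,t)^\top q$ with $\phi_t=z$. By \eqref{eq:sub}, as $s\uparrow t$,
\begin{align*}
m(s)\le U(\phi_s,s)+\Pi(\phi_s,s)
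&\le m(t)+(t-s)\Big(\tfrac12|v|^2+f(z,t)-\partial_t\Pi(z,t)-q\cdot b(z,t)-|v|^2\Big)+o(t-s)\\
&=m(t)-(t-s)\big(\partial_t\Pi(z,t)+H(z,q,t)\big)+o(t-s).
\end{align*}
By \eqref{eq:super}, the lower left Dini derivative of $m$ is nonnegative on $(0,T]$. Hence $m$ is nondecreasing, and
\[
m(0)\le m(t)\le U(X_t,t)+\Pi(X_t,t)=U(X_t,t)+S_t+\frac\eta2\int_0^t\lambda_s\,\dd s.
\]
Together with Lemma \ref{lem:gain}, this is \eqref{eq:main}.
\end{proof}

\section{Bounds for the relative error}\label{sec:error}

\subsection{Polynomial dependence on the suboptimality}

We call $g$ \emph{admissible} if it is $L$-Lipschitz and $g-\frac L2|\cdot|^2$ is concave. The value function of the noiseless problem is
\[
V^0(x,t)=\inf\Big\{\int_t^T\Big(\tfrac12|v_s|^2+f(\phi_s,s)\Big)\dd s+g(\phi_T)\ :\ \phi\text{ is driven by }v,\ \phi_t=x\Big\}.
\]
In general it is not differentiable. We say that $x_0$ is \emph{regular} if there are $p^*\in\R^d$ and $\mu\ge0$ such that
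\begin{equation}\label{eq:regular}
V^0(x_0+\xi,0)\ge V^0(x_0,0)-p^*\cdot\xi-\frac\mu2|\xi|^2\qquad\text{for all }\xi\in\R^d.
\end{equation}
In this case $p^*=-\nabla V^0(x_0,0)$ is the initial momentum of the instanton. The following facts are standard.

\begin{lemma}[Properties of the value function]\label{lem:value}
There are $R_0=R_0(L,T)$ and $C_0=C_0(d,L,T)$ such that, for every admissible $g$,
\begin{enumerate}
\item[(a)] $V^0$ is an $R_0$-subsolution,
\item[(b)] $\Z\ge C_0^{-1}e^{-V^0(x_0,0)/\eta}$ for all $\eta>0$,
\item[(c)] Lebesgue almost every $x_0$ is regular.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:3}.
\end{proof}

\begin{theorem}[Upper bounds on the relative error]\label{thm:error}
Let $g$ be admissible, $R\ge R_0$ and $\eta>0$. Suppose that either
\begin{enumerate}
\item[(i)] $p=0$ and $\gamma\ge1+R^2/\eta$, or
\item[(ii)] $x_0$ is regular, $|p-p^*|\le\varepsilon$ and $\gamma\ge1+\mu+\varepsilon^2/\eta$.
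\end{enumerate}
Then the control \eqref{eq:control} satisfies
\begin{equation}\label{eq:error}
1+r^2(u)\le\Big\|\frac{\dd\Q}{\dd\P^u}\Big\|_\infty\le2C_0\Lambda(\gamma).
\end{equation}
In particular, for additive or elliptic noise and the smallest allowed $\gamma$,
\[
1+r^2(u)\le C\Big(1+\frac{R^2}\eta\Big)^{d/2}\quad\text{in case (i)},\qquad
1+r^2(u)\le C\Big(1+\mu+\frac{\varepsilon^2}\eta\Big)^{d/2}\quad\text{in case (ii)},
\]
where $C$ does not depend on $\eta$, $\varepsilon$, $x_0$ or $g$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:main} with $U=V^0$ and $t=T$, so that the left hand side of \eqref{eq:main} is $w$. The minimum in \eqref{eq:main} is at least $V^0(x_0,0)-R^2/(2\gamma)$ in case (i), and at least $V^0(x_0,0)-\varepsilon^2/(2(\gamma-\mu))$ in case (ii). Both are at least $V^0(x_0,0)-\eta/2$. Now use Lemma \ref{lem:value}(b), \eqref{eq:rsup} and $e^{1/2}<2$.
\end{proof}

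Case (i) needs no condition on the minimizing paths: there may be infinitely many, and they may be degenerate. Case (ii) uses a suboptimal control only through its momentum at the starting point. If $\mu$ and $\varepsilon$ are unknown, one can mix the proposals with $\gamma=2^j$, $j\ge0$, with probabilities proportional to $(1+j)^{-2}$. This costs a factor of order $\log^2(2\gamma)$.

Both rates are sharp already for Brownian motion.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $X_t=\sqrt\eta\,W_t$ in $\R^d$, $T=1$, $f=0$ and $L=2$.
\begin{enumerate}
\item[(a)] For every proposal on path space and every $\varepsilon\le1$ there is an admissible $g$ with $\mu=0$ and $|p^*|\le\varepsilon$ for which $1+r^2\ge\frac12\big(\varepsilon^2/(16d\eta)\big)^{d/2}$.
\item[(b)] Consider a randomized algorithm that evaluates $g$, and any derivatives that exist, at no more than $n$ adaptively chosen points. Suppose that for every admissible $g$ it returns $\Z$ up to a factor $2$ with probability at least $2/3$. Then $n\ge c_d\,(\eta\log(1/\eta))^{-d/2}$ for all small $\eta$, where $c_d>0$.
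\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:3}.
\end{proof}

\begin{remark}[Further uses of bounded weights]\label{rem:further}
The independence Metropolis sampler on path space with proposal $\P^u$ converges to $\Q$ in total variation at the rate $(1-1/D)^n$, where $D=\|\dd\Q/\dd\P^u\|_\infty$ \cite[Theorem 2.1]{MT}. Its mixing time is thus polynomial in $1/\eta$, however many transition channels there are. Also, $\Z\le\|w\|_\infty$ and Lemma \ref{lem:value}(b) give
\[
-\Big(\frac d2+o(1)\Big)\eta\log\frac1\eta\le-\eta\log\Z-V^0(x_0,0)\le\eta\log C_0,
\]
which is the vanishing viscosity rate found in \cite{CD,CG} for uniformly convex Hamiltonians.
\end{remark}

\subsection{Vanishing relative error from a single instanton}

Let $\widetilde\P$ be any other proposal, for instance one that has been learned. Since \eqref{eq:filter} can be run along any path, we can evaluate the weights of the defensive mixture $(1-\alpha)\widetilde\P+\alpha\P^u$, $0<\alpha<1$. We denote its relative error by $r_\alpha$.

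\begin{proposition}[Safeguarding an arbitrary proposal]\label{prop:mix}
Let $D=\|\dd\Q/\dd\P^u\|_\infty$. Then
\begin{equation}\label{eq:mix1}
1+r_\alpha^2\le\frac1{1-\alpha}+\frac D\alpha\sup_E|\Q(E)-\widetilde\P(E)|.
\end{equation}
If $\Q\ll\widetilde\P$, then for every event $E$ also
\begin{equation}\label{eq:mix2}
1+r_\alpha^2\le\frac1{1-\alpha}\E_{\widetilde\P}\Big[\Big(\frac{\dd\Q}{\dd\widetilde\P}\Big)^2\mathbf 1_E\Big]+\frac D\alpha\Q(E^c).
\end{equation}
\end{proposition}

\begin{proof}
Let $q,\tilde p,\pi$ be the densities of $\Q$, $\widetilde\P$ and the mixture with respect to a common measure. Then $1+r_\alpha^2=\int q^2/\pi$, $\tilde p/\pi\le1/(1-\alpha)$ and $q/\pi\le D/\alpha$. For \eqref{eq:mix1} write $q^2=q\min\{q,\tilde p\}+q(q-\tilde p)_+$. For \eqref{eq:mix2} split the integral over $E$ and $E^c$.
\end{proof}

The usual defensive component is $\P$ itself \cite{He}, for which $D$ is typically exponential in $1/\eta$. Here $D$ is polynomial or bounded. By Pinsker's inequality, \eqref{eq:mix1} then turns a bound on the relative entropy or cross-entropy loss into a bound on the relative error.

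Now let $\phi$ be an optimal path for $V^0(x_0,0)$, and suppose that $V^0$ is of class $C^4$ near the graph of $\phi$ in $\R^d\times[0,T]$. This is the familiar setting of a region of strong regularity \cite{Fl}. Since $V^0$ is globally Lipschitz in $x$, the point $x_0$ is regular. Let $\widetilde V(\cdot,t)$ be the second order Taylor polynomial of $V^0(\cdot,t)$ at $\phi_t$, and let $\widetilde\P$ belong to the feedback $\tilde u=-\sigma^\top\nabla\widetilde V$. This feedback is computed once, from the instanton and a Riccati equation along it \cite{FG}.

\begin{theorem}[Vanishing relative error]\label{thm:vanish}
In this setting, let $g$ be admissible, and fix $R\ge R_0$, $p=p^*$ and $\gamma\ge1+\mu$. For $\alpha=\eta$ we have $r_\alpha^2=O(\eta)$ as $\eta\to0$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:3}.
\end{proof}

This is the order that small noise expansions give when the instanton is recomputed at every time step \cite{LLM}. No smoothness of $V^0$ is required away from $\phi$.

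\subsection{Rare event probabilities and random stopping times}

Since Theorem \ref{thm:main} holds at all times, it also covers hitting problems. Let $f=0$, $t_1\in[0,T]$, and let $A\subset\R^d$ be closed with $x_0\notin A$. We consider
\[
\tau=\inf\{t\ge t_1:X_t\in A\},\qquad\Z=\P(\tau\le T),\qquad w=e^{-S_\tau/\eta}\mathbf 1_{\{\tau\le T\}},
\]
where $w$ is unbiased by optional stopping. The choice $t_1=T$ gives terminal events, and $t_1=0$ gives exit problems. The large deviation rate is
\[
\I=\inf\Big\{\tfrac12\|v\|_{L^2}^2\ :\ \phi\text{ is driven by }v,\ \phi_0=x_0,\ \phi_t\in A\text{ for some }t\in[t_1,T]\Big\},
\]
which we assume to be finite. For $\eta\le1$ we define the \emph{universal control} as \eqref{eq:control} with
\[
p=0,\qquad R=\big(1+\log(1/\eta)\big)^{1/8},\qquad\gamma=1+R^2/\eta.
\]
It depends neither on $A$ nor on $t_1$.

\begin{theorem}[One control for all hitting events]\label{thm:hit}
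For the universal control the following holds as $\eta\to0$.
\begin{enumerate}
\item[(a)] $\|w\|_\infty\le e^{-(\I-o(1))/\eta}$. Hence $\eta\log(1+r^2)\to0$ whenever $\eta\log\Z\to-\I$.
\item[(b)] If the noise is elliptic, then $\|w\|_\infty\le\eta^{-d/2-o(1)}e^{-\I/\eta}$.
\item[(c)] Suppose in addition that some optimal path reaches $A$ at a point $y$ with the following property: for some $c>0$ and all small $h$, the set $A$ contains a ball of radius $ch$ whose center is within $h$ of $y$. Then $\Z\ge\eta^Ce^{-\I/\eta}$ and $r\le\eta^{-C}$ for some constant $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:3}.
\end{proof}

The condition in (c) holds whenever $A$ is the closure of a Lipschitz domain.

\subsection{Time discretization}

One may worry that a pathwise bound does not survive discretization, especially since $\Gamma_0$ can be of order $1/\eta$. For additive noise there is an exact discrete version whose step size does not depend on $\eta$. Let $h=T/n$, evaluate all coefficients at time $kh$, and consider the Euler chain and its cost,
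\[
X_{k+1}=X_k+hb(X_k)+\sigma\omega_k,\qquad\omega_k\sim\mathcal N(0,\eta hI),\qquad\W=h\sum_{k<n}f(X_k)+g(X_n).
\]
Its noiseless value function is given by $U_n=g$ and
\[
U_k(x)=hf(x)+\min_\omega\Big\{\frac{|\omega|^2}{2h}+U_{k+1}\big(x+hb(x)+\sigma\omega\big)\Big\}.
\]
With $\kappa=5L^2R$, $P_0=p$, $\Gamma_0=\gamma I$ and $J_k=I+h\nabla b(X_k)$, we define the proposal by
\begin{equation}\label{eq:discrete}
\begin{gathered}
\bar P_k=J_k^{-\top}\big(P_k+h\nabla f(X_k)\big),\qquad\bar\Gamma_k=J_k^{-\top}(\Gamma_k+h\kappa I)J_k^{-1},\qquad u_k=\sigma^\top\bar P_k,\\
\omega_k=hu_k+\nu_k,\qquad\nu_k\sim\mathcal N(0,\eta h\Sigma_k),\qquad\Sigma_k=I+h\sigma^\top\bar\Gamma_k\sigma,\\
\Gamma_{k+1}=(\bar\Gamma_k^{-1}+ha)^{-1},\qquad P_{k+1}=\bar P_k+\Gamma_{k+1}\sigma\nu_k.
\end{gathered}
\end{equation}
The weight $w$ is $e^{-\W/\eta}$ times the product of the Gaussian likelihood ratios of the $\omega_k$. It is unbiased for the expectation $\Z_h$ of $e^{-\W/\eta}$ under the Euler chain.

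\begin{proposition}[Bounded weights for the Euler scheme]\label{prop:discrete}
Let the noise be additive, $g$ admissible, $R\ge L(1+T)e^{LT}$ and $h\kappa\le1$. In both cases of Theorem \ref{thm:error}, with $U_0$ in place of $V^0(\cdot,0)$ in \eqref{eq:regular}, we have
\[
w/\Z_h\le C(d,L,T)\,\gamma^{d/2}e^{5dL^2RT}.
\]
\end{proposition}

\begin{proof}
See Appendix \ref{app:3}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Two competing paths}\label{sec:ex1}

The small noise example in \cite[Section 4.4]{HR} can be worked out by hand. Let $X_t=x_0+\sqrt\eta\,W_t$ in one dimension, with $0<x_0<1$, $T=1$, $f=0$ and $g(x)=\frac12(|x|-1)^2$. The instanton has momentum $p^*=(1-x_0)/2$ and cost $V=(1-x_0)^2/4$. In terms of $y=X_1-x_0-p^*$,
\[
g(X_1)+\tfrac12(X_1-x_0)^2=V+y^2+\min\{0,2y+1+x_0\}.
\]
With $\Z_+=2^{-1/2}e^{-V/\eta}$ we have $\Z_+\le\Z\le2\Z_+$.

The affine feedback $\tilde u(x,t)=(1-x)/(2-t)$ equals the optimal noiseless feedback on the whole half line $x>0$. Under it, $y\sim\mathcal N(0,\eta/2)$ and the weight is $\Z_+e^{-\min\{0,2y+1+x_0\}/\eta}$. Therefore
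\[
1+r^2(\tilde u)\ge\tfrac14\E\big[e^{-2(2y+1+x_0)/\eta}\big]=\tfrac14e^{2(1-x_0)/\eta}.
\]
For Brownian motion there is no linearization error, so we may put $\kappa=0$ in \eqref{eq:control}. With $p=p^*$ this gives $u_t=(p^*+\gamma(X_t-x_0))/(1+\gamma t)$, which changes the law of $y$ to $\mathcal N(0,\eta(1+\gamma))$ and keeps the bridges. For $1+\gamma=(1+x_0)/(2x_0)$ the weight is
\[
w=\sqrt{1+\gamma}\,\exp\Big(-\frac1\eta\Big(V+\frac{\min\{y^2,(y+1+x_0)^2\}}{1+x_0}\Big)\Big)\le\sqrt{\frac{1+x_0}{x_0}}\;\Z.
\]
At the value $x_0=0.1$ used in \cite{HR}, we get $1+r^2(u)\le\sqrt{11}$ for every $\eta$, whereas $1+r^2(\tilde u)\ge\frac14e^{1.8/\eta}$. The two controls agree along the instanton, but $\tilde u$ attracts the trajectories to it and $u$ repels them.

\subsection{Metastable Langevin dynamics}

Let $\dd X_t=-\nabla\Psi(X_t)\,\dd t+\sqrt\eta\,\dd W_t$ be nonexplosive in $\R^d$, where $\Psi\in C^3$ and $\Psi(x)\to\infty$ as $|x|\to\infty$. The double well $\Psi(x)=(x^2-1)^2$ is an example. We want the probability $\Z$ of reaching a closed ball $A\not\ni x_0$ before time $T$. Let $\I$ be its rate.

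The drift need not satisfy Assumption \ref{ass}, but we can localize. Since $\frac12|\dot\phi+\nabla\Psi(\phi)|^2\ge2\frac{\dd}{\dd t}\Psi(\phi)$, there is an open ball $O\supset A\cup\{x_0\}$ such that leaving $O$ has a rate larger than $\I$. We cut off $\Psi$ outside $O$, run the universal control until the path hits $A'=A\cup O^c$, and continue with the original dynamics afterwards. The weight is at most the weight for hitting $A'$, and this event also has the rate $\I$. By Theorem \ref{thm:hit}(a), the probability of leaving $O$ is exponentially smaller than $e^{-\I/\eta}$, so the lower bound in part (c) for $A'$ carries over to $\Z$. Parts (b) and (c) then give $r\le\eta^{-C}$. The estimator uses no information on the wells, the saddle points or the transition paths of $\Psi$.

\section{Conclusion and outlook}\label{sec:conclusion}

We have shown that the exponential sensitivity of path space importance sampling to errors in the control can be avoided. A control that integrates the adjoint equation forward in time, with the noise fed back through a Riccati gain, has bounded weights. Its relative error is polynomial in the inverse noise level and in the error of the initial momentum, with the optimal exponent. In fixed dimension, logarithmic efficiency on a finite horizon therefore requires no knowledge of a subsolution, and a bounded relative error requires only the initial momentum of the instanton.

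The bounds are exponential in $d$ and at least exponential in $T$, and the constants in \eqref{eq:kappa} are worst case choices. We have not tested numerically how far they can be lowered. In high dimensions the control is thus best seen as a safeguard for a good proposal, as in Proposition \ref{prop:mix}. Proposition \ref{prop:lower} shows that progress on the dimension needs additional structure, and a natural candidate is a small number of unstable or uncertain directions. We also do not know whether the subpolynomial factor in \eqref{eq:Lambda} is necessary for degenerate multiplicative noise, or whether the construction extends to exit problems on exponentially long horizons.

\appendix
\section{Appendix}

Below, $C$ denotes constants that may change from line to line and do not depend on $\eta$, and $\|v\|$ is the $L^2$ norm.

\subsection{Proofs for Section \ref{sec:control}}\label{app:2}

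\begin{proof}[Proof of Lemma \ref{lem:gain}]
The coefficients are locally Lipschitz as long as $\Gamma$ is positive definite, so there is a unique local solution. Note that $|B_t|\le L+L^2R$, and hence $\kappa_t\ge2|B_t|+L^2$.

\emph{Bounds on $\Gamma$.} The matrix $N=\Gamma-I$ satisfies
\[
\dot N=\big(\kappa I-B-B^\top-(1-\theta)a\big)-F^\top N-NF,\qquad F=B+(1-\theta)a\big(I+\tfrac12N\big).
\]
The first term and $N_0$ are positive semidefinite, so $N_t\ge0$ by variation of constants. Let $y=\tr\Gamma\ge1$, and put $a_0=0$ if the noise is not elliptic. Since $\lambda\le L^2y$ and $\theta\le\frac12$,
\begin{equation}\label{eq:trace}
\dot y\le Cy-\frac{a_0}{2d}y^2,\qquad C=C(d,L,R).
\end{equation}
Thus $\Gamma$ is bounded by a deterministic constant. The equations for $(X,P)$ then have linear growth, and the solution is global.

\emph{Change of measure.} By \eqref{eq:filter}, the pair $(P-\Gamma X,\Gamma)$ solves an ordinary differential equation with the path $X$ as input. So $P$, $u$ and $\sqrt\eta\int u\cdot\dd W=\int P\cdot(\dd X-(b+aP)\,\dd t)$ are nonanticipating functionals of $X$. Stop when $|P|$ reaches $n$. Girsanov's theorem transforms the stopped system into the one in which $X$ solves \eqref{eq:SDE} and $P$ solves \eqref{eq:filter}. This system does not explode either, by the same bounds. Hence the transformed probability of stopping before $T$ tends to zero as $n\to\infty$, and the Girsanov density is a true martingale. It is a positive functional of $X$, so it equals $\dd\P/\dd\P^u$.

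\emph{Accumulated gain.} From \eqref{eq:Gamma} and $\Gamma\ge I$,
\[
\frac{\dd}{\dd t}\log\det\Gamma=\kappa\tr\Gamma^{-1}-2\tr B-(1-\theta)\lambda\le2d\kappa-(1-\theta)\lambda.
\]
As $\det\Gamma_T\ge1$, we obtain $\int_0^T(1-\theta)\lambda\,\dd t\le d\log\gamma+2d\int_0^T\kappa\,\dd t$. For additive noise this is the first bound in \eqref{eq:Lambda}, which implies the other two. Otherwise, \eqref{eq:kappa} gives
\begin{equation}\label{eq:lambda}
\int_0^T\lambda\,\dd t\le d\log\gamma+M\int_0^T\sqrt{4+\lambda}\,\dd t.
\end{equation}
For elliptic noise, \eqref{eq:trace} implies $1/y_t\ge\frac{a_0}{2d}te^{-CT}$. So $\lambda_t\le C/t$, and the last integral in \eqref{eq:lambda} is bounded independently of $\gamma$. In general, let $K=\int_0^T(4+\lambda)\,\dd t$. By the Cauchy--Schwarz inequality, the last integral in \eqref{eq:lambda} is at most $\sqrt{TK}$. Hence $K\le d\log\gamma+4T+M\sqrt{TK}$, and $\sqrt K\le\sqrt{d\log\gamma}+(2+M)\sqrt T$. Inserting this into \eqref{eq:lambda} gives $\int_0^T\lambda\,\dd t\le d\log\gamma+M\sqrt{dT\log\gamma}+2M^2T$.
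\end{proof}

\subsection{Proofs for Section \ref{sec:error}}\label{app:3}

\begin{proof}[Proof of Lemma \ref{lem:value}]
Part (a) is Lemma \ref{lem:aux} below with $t_1=T$ and $G=g$. That lemma also shows that only controls with $\|v\|\le N(L,T)$ matter. Fix such a $v$. The first two derivatives in $x$ of $b+\sigma v_t$ are bounded by $l_t=L(1+|v_t|)$, and $\int_0^Tl_t\,\dd t\le C$.

(b) Let $X$ solve \eqref{eq:cSDE} with $u=v$, let $\phi$ be driven by $v$ from $x_0$, and put $\Delta=X-\phi$. The Cameron--Martin formula and Jensen's inequality give $-\eta\log\Z\le\frac12\|v\|^2+\E[\W(X)]$. By It\^o's and Taylor's formulas,
\[
\E|\Delta_t|^2\le\int_0^t\big(2l_s\E|\Delta_s|^2+\eta dL^2\big)\dd s,\qquad|\E\Delta_t|\le\int_0^tl_s\big(|\E\Delta_s|+\tfrac12\E|\Delta_s|^2\big)\dd s.
\]
Both are at most $C\eta$ by Gr\"onwall's inequality. Since $g$ is admissible, $g(\phi_T+\Delta_T)\le g(\phi_T)+q\cdot\Delta_T+\frac L2|\Delta_T|^2$ with a deterministic $|q|\le L$, and likewise for $f$. Hence $\E[\W(X)]\le\W(\phi)+C\eta$. Now take the infimum over $v$.

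(c) By Gr\"onwall's inequality, the first two derivatives of $\phi_t$ with respect to $\phi_0$ are bounded uniformly in $\|v\|\le N$. So $V^0(\cdot,0)$ is an infimum of uniformly semiconcave functions, and is itself semiconcave. By Alexandrov's theorem it has a second order Taylor expansion at almost every point. At such a point \eqref{eq:regular} holds for small $\xi$. After increasing $\mu$ it holds for all $\xi$, because $V^0(\cdot,0)$ is Lipschitz.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
(a) Take a maximal $4\sqrt{d\eta}$-separated set $y_1,\dots,y_N$ in the ball $\{|y|\le\varepsilon\}$. Comparing volumes gives $N\ge(\varepsilon^2/(16d\eta))^{d/2}$. The events $E_i=\{|X_1-y_i|<2\sqrt{d\eta}\}$ are disjoint, so the proposal $\widetilde\P$ gives probability at most $1/N$ to one of them. For this $i$ let $g(x)=-y_i\cdot x$. Then $p^*=y_i$, $\mu=0$, and $X_1\sim\mathcal N(y_i,\eta I)$ under $\Q$, so that $\Q(E_i)\ge3/4$. The Cauchy--Schwarz inequality gives $1+r^2\ge\Q(E_i)^2/\widetilde\P(E_i)\ge N/2$.

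(b) Let $g_0(x)=\frac12(|x|-1)_+^2-\frac12|x|^2$, which is concave and $1$-Lipschitz. For $\eta\le1$, the corresponding expectation is
\[
\Z_0=(2\pi\eta)^{-d/2}\int e^{-(|x|-1)_+^2/(2\eta)}\,\dd x\le C\eta^{-d/2}.
\]
Put $\rho^2=2d\eta\log(1/\eta)$. For small $\eta$, the unit ball contains $N\ge c\rho^{-d}$ disjoint closed balls of radius $\rho$, with centers $y_i$. The functions $g_i(x)=g_0(x)+\frac12\min\{0,|x-y_i|^2-\rho^2\}$ are admissible. Integrating over the $i$-th ball gives $\Z_i\ge\frac12e^{\rho^2/(2\eta)}=\frac12\eta^{-d}$, which exceeds $4\Z_0$ for small $\eta$. So no output is correct for both $g_0$ and $g_i$. When the algorithm runs on $g_0$, some ball $i$ is queried with probability at most $n/N$. Unless this happens, the runs on $g_0$ and $g_i$ coincide. Therefore $\frac23\le\frac13+n/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vanish}]
By Theorem \ref{thm:error}(ii), $D=\|\dd\Q/\dd\P^u\|_\infty$ is bounded uniformly in $\eta$. Near the graph of $\phi$ we have $\partial_tV^0=H(x,-\nabla V^0,t)$, and $(\phi_t,-\nabla V^0(\phi_t,t))$ solves Hamilton's equations. Since $|\nabla V^0|\le R$, we have $\bar u=u$ along this curve, so it is the $(X,P)$ component of the solution of \eqref{eq:cSDE}, \eqref{eq:control} for $\eta=0$. The path $\phi$ also solves the noiseless equation with the feedback $\tilde u$. Both systems have locally Lipschitz coefficients. Stop them at distance $1$ from their noiseless solutions, and apply the Burkholder--Davis--Gundy and Gr\"onwall inequalities. For $\Delta=\sup_t|X_t-\phi_t|$ and every $k\ge2$ this gives
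\begin{equation}\label{eq:moments}
\E\big[\min\{\Delta,1\}^k\big]\le C_k\eta^{k/2}\qquad\text{under both }\P^u\text{ and }\widetilde\P.
\end{equation}
Let $E=\{\Delta\le\eta^{1/3}\}$. With $k=12$ we get $\widetilde\P(E^c)\le C\eta^2$ and $\Q(E^c)\le D\,\P^u(E^c)\le C\eta^2$.

Next, let $F=V^0-\widetilde V$ and $\xi=x-\phi_t$. Then $F=O(|\xi|^3)$ and $\nabla F=O(|\xi|^2)$. Moreover, $\partial_tF+\dot\phi\cdot\nabla F=O(|\xi|^3)$, because this is the second order Taylor remainder in $\xi$ of $\frac{\dd}{\dd t}V^0(\phi_t+\xi,t)$. Since $b-a\nabla V^0=\dot\phi+O(|\xi|)$, the residual of $\widetilde V$ is
\[
\varrho:=\partial_t\widetilde V-H(x,-\nabla\widetilde V,t)=-\partial_tF-(b-a\nabla V^0)\cdot\nabla F-\tfrac12|\sigma^\top\nabla F|^2=O(|\xi|^3).
\]
It\^o's formula for $\widetilde V(X_t,t)$ shows that the weight $\tilde w$ of the feedback $\tilde u$ satisfies
\[
-\eta\log\tilde w=V^0(x_0,0)+F(X_T,T)+\int_0^T\Big(\varrho(X_t,t)+\frac\eta2\tr\big(a(X_t,t)\nabla^2V^0(\phi_t,t)\big)\Big)\dd t.
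\]
So, for small $\eta$, the density $\dd\Q/\dd\widetilde\P$ is on $E$ a constant multiple of $e^Y$, where $|Y|\le C(\Delta^3/\eta+\Delta)\le C$. By \eqref{eq:moments}, the variable $G=e^Y\mathbf 1_E$ satisfies $\E_{\widetilde\P}[(G-1)^2]\le C\eta$. Consequently,
\[
\E_{\widetilde\P}\Big[\Big(\frac{\dd\Q}{\dd\widetilde\P}\Big)^2\mathbf 1_E\Big]=\Q(E)^2\,\frac{\E_{\widetilde\P}[G^2]}{\E_{\widetilde\P}[G]^2}\le1+C\eta.
\]
The claim follows from \eqref{eq:mix2} with $\alpha=\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hit}]
Let $U_n$ be the function from Lemma \ref{lem:aux} with $G=n\dist(\cdot,A)$. For fixed $n$ and small $\eta$ it is an $R$-subsolution, and $U_n(X_\tau,\tau)\le0$ on $\{\tau\le T\}$. The last line of \eqref{eq:Lambda} gives $\Lambda(\gamma)=\eta^{-d/2-o(1)}$. As in the proof of Theorem \ref{thm:error}(i), Theorem \ref{thm:main} at time $\tau$ yields
\begin{equation}\label{eq:Un}
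\|w\|_\infty\le\eta^{-d/2-o(1)}e^{-U_n(x_0,0)/\eta}\qquad\text{for every fixed }n.
\end{equation}

(a) It suffices to show that $U_n(x_0,0)\to\I$. Clearly $U_n(x_0,0)\le\I$. Choose controls $v^n$, paths $\phi^n$ and end times $t^n$ that attain $U_n(x_0,0)$ up to $1/n$, and extend $v^n$ by zero. Then $\|v^n\|$ is bounded and $\dist(\phi^n_{t^n},A)\to0$. Along a subsequence, $v^n\to v$ weakly, $t^n\to t$, and $\phi^n\to\phi$ uniformly by the Arzel\`a--Ascoli theorem. The limit $\phi$ is driven by $v$ and $\phi_t\in A$. Hence $\I\le\frac12\|v\|^2\le\lim_nU_n(x_0,0)$. This also shows that $\I$ is attained.

(b) Let $\sigma^+=\sigma^\top a^{-1}$, which is bounded and Lipschitz in $x$. Suppose that $\phi$ is driven by $v$ on $[0,t]$, where $\|v\|^2\le2\I$ and $t\ge t_0>0$, and let $|e|\le1$. The path $\psi_s=\phi_s+se/t$ ends at $\phi_t+e$ and is driven by
\begin{equation}\label{eq:shift}
v'=v+\sigma^+(\psi)\big(e/t+b(\phi)-b(\psi)+(\sigma(\phi)-\sigma(\psi))v\big),\qquad\tfrac12\|v'\|^2\le\tfrac12\|v\|^2+C_1|e|,
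\end{equation}
where $C_1$ depends only on $t_0$, $\I$, $T$ and the coefficients. Now suppose that $\phi_0=x_0$, $t\in[t_1,T]$ and $\frac12\|v\|^2+n\dist(\phi_t,A)<\I$. For large $n$ this forces $\dist(\phi_t,A)\le\min\{1,\frac12\dist(x_0,A)\}$. Since $|\phi_t-x_0|\le C\sqrt t$, we get $t\ge t_0$ with $t_0>0$ independent of $n$. Then \eqref{eq:shift} gives $\I\le\frac12\|v\|^2+C_1\dist(\phi_t,A)$, a contradiction if $n\ge C_1$. So $U_n(x_0,0)=\I$ for large $n$, and \eqref{eq:Un} applies.

(c) By \eqref{eq:shift}, for small $\eta$ there is a path $\phi$, driven by $v$ with $\frac12\|v\|^2\le\I+C\eta$, such that $A$ contains the ball of radius $c\eta$ around $\phi_t$. Here $t\in[t_1,T]$ is the time at which the optimal path reaches $y$. Put $k_s=1/(t-s+\eta^2)$ and $\Delta=X-\phi$. On $[0,t]$ consider the auxiliary control $\hat u_s=v_s+\Theta_s(\Delta_s)$, where
\[
\Theta_s(\Delta)=\sigma^+(\phi_s+\Delta)\big(-k_s\Delta+b(\phi_s)-b(\phi_s+\Delta)+(\sigma(\phi_s)-\sigma(\phi_s+\Delta))v_s\big).
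\]
Under it, $\dd\Delta_s=-k_s\Delta_s\,\dd s+\sqrt\eta\,\sigma\,\dd W_s$, so that $k_s\Delta_s=\sqrt\eta\int_0^sk\sigma\,\dd W$. Hence $\E\Delta_s=0$ and $\E|\Delta_s|^2\le dL^2\eta/k_s$. We have $|\Theta_s(\Delta)|\le C(k_s+|v_s|)|\Delta|$, and $\Theta_s$ differs from a deterministic linear map by at most $C(k_s+|v_s|)|\Delta|^2$. Therefore
\[
\KL(\P^{\hat u}\,|\,\P)\le\frac1{2\eta}\E\int_0^t|\hat u_s|^2\,\dd s\le\frac{\|v\|^2}{2\eta}+C\int_0^t\frac{(k_s+|v_s|)^2}{k_s}\,\dd s\le\frac\I\eta+C\log\frac1\eta.
\]
Since $\E|\Delta_t|^2\le C\eta^3$, the event $E=\{|\Delta_t|<c\eta\}\subset\{\tau\le T\}$ has $\P^{\hat u}(E)\ge1-C\eta$. The entropy inequality $\P^{\hat u}(E)\log(1/\P(E))\le\KL(\P^{\hat u}\,|\,\P)+\log2$ now gives $\log(1/\Z)\le\I/\eta+C\log(1/\eta)$. The bound on $r$ follows from (b) and $1+r^2\le\|w\|_\infty/\Z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:discrete}]
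The Woodbury identity gives $\Sigma_k^{-1}=I-h\sigma^\top\Gamma_{k+1}\sigma$, and we have $\det\Sigma_k=\det\bar\Gamma_k/\det\Gamma_{k+1}$. Writing out the Gaussian densities, we find
\[
w=e^{-(\sum_ks_k+g(X_n))/\eta}\prod_k\sqrt{\det\Sigma_k},\qquad s_k=hf(X_k)+\frac h2|u_k|^2+u_k\cdot\nu_k+\frac12\sigma\nu_k\cdot\Gamma_{k+1}\sigma\nu_k.
\]
Note that $hL\le1/5$. If $\Gamma_k\ge I$, then $|\Gamma_{k+1}^{-1}|\le(1+hL)^2/(1+h\kappa)+hL^2\le1$, because $h\kappa\le1$ and $\kappa\ge3L+2L^2$. So $\Gamma_k\ge I$ for all $k$, and $\det\bar\Gamma_k/\det\Gamma_k\le(1+h\kappa)^d(1-hL)^{-2d}\le e^{2dh\kappa}$. Telescoping gives $\prod_k\sqrt{\det\Sigma_k}\le\gamma^{d/2}e^{d\kappa T}$.

By backward induction, every $U_k$ is $R$-Lipschitz. Let $m_k=\min_\xi\{U_k(X_k+\xi)+P_k\cdot\xi+\frac12\xi\cdot\Gamma_k\xi\}$ and $y=X_k+hb(X_k)$. For all $\xi$ and $\omega$, Taylor's formula gives
\[
U_k(X_k+\xi)\le hf(X_k)+h\nabla f(X_k)\cdot\xi+\frac{h\kappa}2|\xi|^2+\frac{|\omega|^2}{2h}+U_{k+1}(y+J_k\xi+\sigma\omega).
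\]
We substitute $z=J_k\xi+\sigma\omega$ and minimize over $\omega$ to get
\begin{align*}
m_k-hf(X_k)&\le\min_{z,\omega}\Big\{U_{k+1}(y+z)+\frac{|\omega|^2}{2h}+\bar P_k\cdot(z-\sigma\omega)+\frac12(z-\sigma\omega)\cdot\bar\Gamma_k(z-\sigma\omega)\Big\}\\
&=\min_z\Big\{U_{k+1}(y+z)-\frac h2|u_k|^2+\bar P_k\cdot z+\frac12(z-h\sigma u_k)\cdot\Gamma_{k+1}(z-h\sigma u_k)\Big\}.
\end{align*}
Shifting $z$ by $\sigma\omega_k$, this reads $m_k\le s_k+m_{k+1}$. Since $m_n\le g(X_n)$, we conclude that $w\le\gamma^{d/2}e^{d\kappa T}e^{-m_0/\eta}$. As in Theorem \ref{thm:error}, $m_0\ge U_0(x_0)-\eta/2$.

It remains to bound $\Z_h$ from below. Shift the $\omega_k$ by a sequence that is optimal for $U_0(x_0)$, and let $\Delta_k$ be the deviation of the chain from the optimal path. Then
\[
\E|\Delta_{k+1}|^2\le(1+hL)^2\E|\Delta_k|^2+\eta hdL^2,\qquad|\E\Delta_{k+1}|\le(1+hL)|\E\Delta_k|+\tfrac12hL\,\E|\Delta_k|^2.
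\]
Both are at most $C\eta$, and Jensen's inequality gives $\Z_h\ge C^{-1}e^{-U_0(x_0)/\eta}$ as in Lemma \ref{lem:value}(b).
\end{proof}

\subsection{Auxiliary statements}

\begin{lemma}[Value functions are Lipschitz subsolutions]\label{lem:aux}
Let $G\colon\R^d\to\R$ be $\ell$-Lipschitz with $\ell\ge L$, and let $t_1\in[0,T]$. Define
\[
U(x,s)=\inf\Big\{\int_s^t\Big(\tfrac12|v_{s'}|^2+f(\phi_{s'},s')\Big)\dd s'+G(\phi_t)\ :\ \max\{s,t_1\}\le t\le T,\ \phi\text{ is driven by }v,\ \phi_s=x\Big\}.
\]
There are $N$ and $R_0$, depending only on $\ell$, $L$ and $T$, such that the infimum can be restricted to $\|v\|\le N$ and $U$ is an $R_0$-subsolution. Moreover, $U(\cdot,t)\le G$ for $t\ge t_1$.
\end{lemma}

\begin{proof}
The paths driven by $v$ and by $0$ differ by at most $Le^{LT}\sqrt T\|v\|$. So, for the same end time, $v$ costs more than $0$ if $\|v\|>N:=2\ell(1+T)Le^{LT}\sqrt T$. For $\|v\|\le N$, the cost is Lipschitz in $x$ with constant $R_0=\ell(1+T)e^{L(T+\sqrt TN)}$ by Gr\"onwall's inequality, and hence so is $U$. Inequality \eqref{eq:sub} follows by concatenating controls, and the last claim by stopping at once.

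For the continuity in time, let $s<s'$ and let $x$ lie in a bounded set. Inequality \eqref{eq:sub} with $v=0$ gives $U(x,s)\le U(x,s')+C(s'-s)$. Conversely, a competitor for $U(x,s)$ with $\|v\|\le N$ moves by at most $C\sqrt{s'-s}$ before time $s'$. If it has not stopped before $s'$, we use its remaining part and the Lipschitz continuity of $U(\cdot,s')$. If it has, then $s'\ge t_1$ and $U(x,s')\le G(x)$. In both cases $U(x,s')$ exceeds the cost of the competitor by at most $C\sqrt{s'-s}$.
\end{proof}

\end{document}
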